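\documentclass[aps,pre]{revtex4-1}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{A linear lower bound on the number of soft modes in random isostatic spring networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider $N$ nodes joined by central springs in a fixed dimension $d\ge2$, on a connected graph of bounded degree and average degree $2d+\delta Z$. For two kinds of disorder we prove that the expected number of normal modes of frequency at most $\omega<1$ is at least $N(c\,\omega-\delta Z/4)$, with $c>0$ independent of $N$. This is the lower bound proposed by Wyart, Nagel and Witten to explain the plateau in the density of states near jamming.

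If the bond directions are random, with conditional densities bounded below, there is no further restriction on the graph. If the node positions are random, with conditional densities bounded below within three bond lengths of a reference configuration, we cover all graphs in $d=2$, triangle-free graphs in $d=3$, and in any $d$ the graphs with a positive fraction of nodes of degree at most $d+2$. This includes Gaussian perturbations, of any variance, of the square, dice and cubic lattices. In these models a uniform compressive prestress $p$ makes a positive fraction of the modes unstable unless $\delta Z$ is at least of order $\sqrt p$. Packings with excluded volume are not covered.

\vskip 0.3cm
Keywords: random matrix theory, block matrix, isostatic networks, density of states, principal angles
\end{abstract}
\maketitle

\section{Introduction}
A network of central springs in $d$ dimensions has as many constraints as degrees of freedom when its average degree is $2d$ \cite{maxwell}. Simulations of soft spheres near this isostatic point show a plateau in the density of vibrational states. The plateau extends down to a frequency $\omega^*$ proportional to the excess $\delta Z$ of the average degree over $2d$ \cite{ohern,sln}.

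In \cite{wnw} a variational argument has been proposed for a corresponding lower bound on the number of modes. One cuts the bonds crossing a plane and modulates the resulting floppy modes, which are assumed to be extended. In \cite{wsnw} the same argument led to the stability condition $\delta Z\gtrsim\sqrt p$ at pressure $p$.

In \cite{ssl} most of these floppy modes were found numerically to be localized near the cut. A different argument, in which springs are added, has been given in \cite{ydw}. It relies on scaling and orthogonality assumptions which are tested numerically, and its authors expect the bound to hold for generic isostatic networks. The constraint count alone cannot imply it, since there are periodic isostatic lattices whose only low-frequency bulk modes are acoustic \cite{ssml,kl}.

In \cite{parisi} the Hessian has been modeled by a Laplacian block matrix with independent random bond directions (versors) on a random regular graph. The plateau is conjectured there to be a generic property of isostatic sums of random quadratic forms. The case $d=3$ has been studied with the cavity method in \cite{benetti}. For $d\to\infty$ the spectral distribution is the Marchenko-Pastur law \cite{parisi,CZ,PC}.

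In \cite{pernici} the limit $d\to\infty$ has been solved on bipartite biregular graphs, and the singularity $\rho(\lambda)\sim\lambda^{-1/2}$, with $\lambda=\omega^2$, has been found along the whole isostatic line. At finite $d$ that paper gives numerical evidence for a divergence, and it points to the dice lattice as a planar network on this line.

These random matrix results concern locally tree-like graphs. On an arbitrary graph with independent versors the average elastic moduli can be computed exactly \cite{zaccone}, but that computation does not give the spectrum.

Here we work at fixed $d\ge2$, on connected graphs of bounded degree with $N$ nodes, and we prove
\begin{equation}
\E\,\#\{\text{modes of frequency}\le\omega\}\ \ge\ N\Big(c\,\omega-\frac{\delta Z}{4}\Big),\qquad 0<\omega<1 .
\label{main}
\end{equation}
At an isostatic point the expected number of modes below $\omega$ is therefore at least linear in $\omega$. Above it the same holds for $\omega\ge\delta Z/(2c)$. We prove Eq.~(\ref{main}) in two settings.

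In the first (Theorem 3) the versors are random, and the conditional law of each of them dominates a multiple of the uniform law. This contains the models of \cite{parisi,pernici} on regular and biregular graphs, and also their analogues on any lattice.

In the second (Theorem 4) the network is embedded in $\R^d$. The node positions are random and determine the versors. Each position must have a conditional density bounded below within three bond lengths of its reference point. The graph is arbitrary for $d=2$ and triangle-free for $d=3$; alternatively, for any $d$, a positive fraction of its nodes have degree at most $d+2$. We do not know of an earlier proof of Eq.~(\ref{main}) for a randomly perturbed square or cubic lattice.

The modes which we find have relative displacements almost perpendicular to the bonds. For this reason the condition $\delta Z\gtrsim\sqrt p$ also follows in both settings, for a uniform prestress (Corollary 1). For independent uniform versors we show in addition that the free probability law, which becomes the Marchenko-Pastur law for $d\to\infty$, bounds the resolvent of the normalized Hessian from below on every connected graph (Theorem 1).

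The proof does not require knowing whether the modes are localized or extended. Its starting point is that a real determinant changes sign when one of its rows is turned continuously into its opposite. From \cite{wnw,ydw} we take the idea of removing or adding a density of constraints proportional to $\omega$. We do both at the same places, and we show that without soft modes the two modified networks would be incompatible with this change of sign.

In Section II we express the problem in terms of the angles between two subspaces and prove the resolvent bound.

In Section III we prove a general lower bound on the number of nearly right angles between a fixed subspace and a random block subspace.

In Section IV we apply it to random versors, and in Section V to random positions and to prestress.

Appendices A and B contain the proofs of two lemmas on polynomials.

\section{Elastic networks and pairs of subspaces}
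All vector spaces are real and finite-dimensional, except in Appendix B. We denote by $P_U$ the orthogonal projector on $U$, and we write $A[z]=z^TAz$. The positive constants $c$ and $C$ may change from line to line.

\subsection{Soft modes and principal angles}
Let $d\ge2$, and consider a connected simple graph with $N\ge2$ nodes and $M$ edges, so that $M-dN=N\delta Z/2$. Each edge $e=(i,j)$ carries a versor $v_e\in\R^d$. For a displacement $u\in\R^{dN}$ put $\nabla_eu=u_i-u_j$. The Laplacian block matrix $L$ is defined by
\begin{equation}
L[u]=\sum_e(v_e\cdot\nabla_eu)^2 ,
\end{equation}
and its eigenvalues are the squared frequencies. Let $\NN(\omega)$ be the largest dimension of a space of displacements on which
\begin{equation}
L[u]\le\omega^2|\nabla u|^2,\qquad |\nabla u|^2=\sum_e|\nabla_eu|^2 .
\label{soft}
\end{equation}
If the degrees are at most $Z_{\max}$, then $|\nabla u|^2\le2Z_{\max}|u|^2$. Hence $L$ has at least $\NN(\omega/\sqrt{2Z_{\max}})$ eigenvalues not exceeding $\omega^2$, and it suffices to prove Eq.~(\ref{main}) for $\NN$.

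Fix a subspace $V$ of a Euclidean space $\HH$. For a subspace $U$ define
\begin{equation}
H(U)=P_V+P_U-1 .
\end{equation}
We use the classical description of two subspaces \cite{halmos}. The space $\HH$ is the orthogonal sum of $V\cap U$, $V^\perp\cap U^\perp$, $V\cap U^\perp$, $V^\perp\cap U$ and of planes, each spanned by a line of $V$ and a line of $U$ at an angle $\vartheta\in(0,\pi/2)$. On the four intersections $H$ equals $1,-1,0,0$. On each plane it has the eigenvalues $\pm\cos\vartheta$.

It follows that $H^2$ preserves $V$, $U$ and $U^\perp$, where it equals the compression of $P_U$, $P_V$ and $P_{V^\perp}$ respectively. For an even function $\psi$ with $\psi(1)=0$ one has
\begin{equation}
\tr\psi(H)=2\tr_V\psi(H)+\psi(0)(\dim U-\dim V)=2\tr_U\psi(H)-\psi(0)(\dim U-\dim V).
\label{index}
\end{equation}
Replacing $(V,U)$ by $(V^\perp,U^\perp)$ changes $H$ into $-H$; we call this operation duality. For $0<\omega<1$ let $K_\omega(U)$ be the number of eigenvalues of $H(U)$ in $[-\omega,\omega]$.

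For a network take
\begin{equation}
\HH=\bigoplus_e\R^d,\qquad V=\{\nabla u\},\qquad W=\bigoplus_e\R v_e .
\label{bondspaces}
\end{equation}
Then $L[u]=|P_W\nabla u|^2$. The space $V\cap W^\perp$ consists of the gradients of the zero modes, and $V^\perp\cap W$ of the self-stresses. Since $\dim V=d(N-1)$, Eq.~(\ref{index}) gives
\begin{equation}
2\NN(\omega)=K_\omega(W)+d-(M-dN).
\label{NK}
\end{equation}

\subsection{Local quadratic forms}
For a positive definite matrix $A$ and a subspace $U$ define the positive semidefinite matrices $X_A(U)$ and $Y_A(U)$ by
\begin{equation}
X_A(U)[z]=\max_{w\in U}\big(2z\cdot w-A[w]\big),\qquad Y_A(U)[z]=\min_{w\in U}A[z-w].
\label{XY}
\end{equation}
Thus $X$ is the inverse of the compression $A|_U$, extended by zero. The matrix $XA$ is the $A$-orthogonal projector on $U$, and $Y=A-AXA=X_{A^{-1}}(U^\perp)$. When $A$ decreases or $U$ increases, $X$ increases and $Y$ decreases. Enlarging $U$ by $j$ dimensions changes $X$ and $Y$ by matrices of rank at most $j$.

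We apply this to $S_\eta=\eta+P_V/\eta$, with $\eta>0$. Since $S_\eta^{-1}=(\eta+P_{V^\perp}/\eta)/(1+\eta^2)$,
\begin{equation}
X_{S_\eta}(U)=\frac{\eta}{\eta^2+H^2}P_U,\qquad Y_{S_\eta}(U)=(1+\eta^2)\frac{\eta}{\eta^2+H^2}P_{U^\perp}.
\label{XYH}
\end{equation}
In particular $Y/(1+\eta^2)$ is the matrix $X$ of the dual pair.

{\bf Observation 1.} {\it Let $\HH_a$ be a subspace of $\HH$, and let $U=U_a\oplus U'$ with $U_a\subset\HH_a$ and $U'\perp\HH_a$. Define the positive definite local form $A$ on $\HH_a$ by $A[z]=\min_{w\in U'}S_\eta[z-w]$. Then the compressions of $X_{S_\eta}(U)$ and $Y_{S_\eta}(U)$ to $\HH_a$ are $X_A(U_a)$ and $Y_A(U_a)$, and $\det(S_\eta|_U)=\det(S_\eta|_{U'})\det(A|_{U_a})$.}

The first statement is obtained by optimizing first over $U'$ in Eq.~(\ref{XY}). The second is the Schur complement formula. Note that $A$ does not depend on $U_a$.

\subsection{Comparison with the infinite-dimensional limit}
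For the spaces in Eq.~(\ref{bondspaces}) let $\mu_k^2$ be the eigenvalues of $H(W)^2$ on $V$. They are the eigenvalues of $L$ relative to the form $|\nabla u|^2$.

{\bf Theorem 1.} {\it On any connected graph, let the versors be independent and uniformly distributed. For $\eta>0$ put
\[
\alpha=\frac{M}{d(N-1)},\qquad g=\frac1{d(N-1)}\,\E\sum_k\frac{\eta^2}{\eta^2+\mu_k^2}.
\]
Then}
\begin{equation}
g(g+\alpha-1)\ge\eta^2(1-g)(d\alpha-1+g).
\label{free}
\end{equation}

Fix an edge, with local form $A$ and versor $v$. Let $w$ be a uniform versor orthogonal to $v$, and let $\Pi$ be the plane of $v$ and $w$. One has
\[
\big(\tr X_A(\R v)\cdot Y_A(\R v)[w]\big)^{1/2}=\frac{\sqrt{\det(A|_\Pi)}}{A[v]} .
\]
The right hand side has average $1$ when $v$ rotates in $\Pi$. The average of $Y_A(\R v)[w]$ over $w$ is $\tr Y_A(\R v)/(d-1)$. Summing over the edges and using the Cauchy-Schwarz inequality, we get
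\[
\E\tr X_{S_\eta}(W)\cdot\E\tr Y_{S_\eta}(W)\ge(d-1)M^2 .
\]
Put $n=d(N-1)$ and $\tau=n(1-g)$. By Eq.~(\ref{XYH}) and the decomposition in planes,
\[
\eta\,\E\tr X=M-\tau,\qquad \eta\,\E\tr Y=n-\tau+\eta^2\big((d-1)M-\tau\big).
\]
Substituting, $(M-\tau)(n-\tau)\ge\eta^2\tau(dM-\tau)$, which is Eq.~(\ref{free}). $\square$

Equality in Eq.~(\ref{free}) is the equation for two free projectors \cite{vdn}. Put $\lambda=Z\eta^2$, where $Z$ is the average degree, and let $N,d\to\infty$ with $Z/d$ fixed. The equation becomes $g(2g+Z/d-2)=\lambda(1-g)$, the Marchenko-Pastur equation obtained from noncrossing walks in \cite{PC,pernici}.

For $\alpha=1$, Theorem 1 shows that $g$ is at least of order $\eta$ for small $\eta$. This does not prove Eq.~(\ref{main}), because $g$ could come from values $\mu_k$ much larger than $\eta$. The next Section deals with this difficulty.

\section{Random block subspaces}
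Let $\HH=\HH_0\oplus\HH_1\oplus\cdots\oplus\HH_n$ be an orthogonal sum, and let $V\subset\HH$ be any deterministic subspace. Let $W=\bigoplus_{a=0}^nW_a$, where the $W_a\subset\HH_a$ are random and not necessarily independent.

A Pl\"ucker vector of a subspace is the exterior product of one of its bases. A scalar product on $\HH_a$ induces one on Pl\"ucker vectors.

We say that the block $a\ge1$ is {\it $\Lambda$-reversible} if $\dim\HH_a\le\Lambda$ and there is a random path of subspaces $W_a(t)\subset\HH_a$, $0\le t\le1$, independent of $W$, with the following properties.

(R1) The path has a nowhere vanishing Pl\"ucker vector $\xi(t)$ which is a polynomial of degree at most $\Lambda$, and $\|dP_{W_a(t)}/dt\|\le\Lambda$.

(R2) For $t$ uniform in $[0,1]$, the law of $W_a(t)$ is at most $\Lambda$ times the conditional law of $W_a$ given the other blocks.

(R3) For every scalar product on $\HH_a$, the probability that $\langle\xi(0),\xi(1)\rangle\le0$ is at least $1/\Lambda$.

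The rotation forced by (R3) may take place in a very short interval of $t$. The first lemma, proved in Appendix A, selects two points at the appropriate scale.

{\bf Lemma 1.} {\it Let $\xi(t)$ be a polynomial of degree at most $m$ with values in a Euclidean space. Suppose that it does not vanish on $[0,1]$ and that $\langle\xi(0),\xi(1)\rangle\le0$. For any integrable $f\ge0$ there are $t,t'\in[0,1]$ such that
\[
\sin\angle(\xi(t),\xi(t'))\ge c,\qquad |t-t'|\,\big(f(t)+f(t')\big)\le C\int_0^1f ,
\]
where $c$ and $C$ depend only on $m$.}

The second lemma compares the local forms of a loosened ($\flat$) and a stiffened ($\sharp$) system.

{\bf Lemma 2.} {\it Let $0<A^\sharp\le A^\flat$. Write $X^\sharp,Y^\sharp,X^\flat,Y^\flat$ for the corresponding matrices in Eq.~(\ref{XY}), and put $\Delta X=X^\sharp-X^\flat$ and $\Delta Y=Y^\flat-Y^\sharp$. Let $U,U'$ be subspaces of equal dimension and let $0\le\gamma\le1$. Suppose that
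\begin{equation}
\tr\big(X^\flat(U)Y^\sharp(U')\big)\le\gamma^2,\qquad \tr\big(\Delta X(U)\Delta Y(U')\big)\le\gamma^2,
\label{twohyp}
\end{equation}
and that the same holds with $U$ and $U'$ exchanged. Then the sine $s$ of the largest principal angle between $U$ and $U'$, in the scalar product $A^\sharp$, satisfies $s^3\le11\gamma$.}

The traces are invariant under linear changes of coordinates, so we can assume $A^\sharp=1$ and $A^\flat=B\ge1$. Let $P,P'$ be the orthogonal projectors on $U,U'$, and let $\Pi,\Pi'$ be the $B$-orthogonal ones. Then $X^\sharp(U)=P$, $Y^\sharp(U')=1-P'$ and
\begin{equation}
\Delta Y(U')[z]=B[z-\Pi'z]-|z-P'z|^2\ge|\Pi'z-P'z|^2 .
\label{dY}
\end{equation}
For $z\in U$ write $z=\Delta X(U)z+X^\flat(U)z$. Since $0\le\Delta X\le1$, one has $(\Delta Xz)(\Delta Xz)^T\le|z|^2\Delta X$. So the form $\Delta Y(U')$ is at most $\gamma^2|z|^2$ on the first term. On the second term it is at most $B[X^\flat z]=X^\flat[z]\le|z|^2$. Therefore
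\begin{equation}
\Delta Y(U')[z]^{1/2}\le\gamma|z|+X^\flat(U)[z]^{1/2}\le2|z|,\qquad z\in U .
\label{dY2}
\end{equation}
By Eq.~(\ref{dY}), this gives $|\Pi'z|\le3|z|$ and $B[z-\Pi'z]\le5|z|^2$ on $U$. In the same way $|\Pi z'|\le3|z'|$ on $U'$.

Assume $s>0$. Take unit principal vectors $z\in U$ and $z'\in U'$ with $P'z=\mu z'$, $Pz'=\mu z$ and $\mu^2=1-s^2$. From $P(1-P')P\ge s^2zz^T$ and Eq.~(\ref{twohyp}) we get $X^\flat(U)[z]\le\gamma^2/s^2$. Eqs.~(\ref{dY}, \ref{dY2}) then give $|\Pi'z-\mu z'|\le2\gamma/s$, and symmetrically $|\Pi z'-\mu z|\le2\gamma/s$. Since $\Pi'z-\mu z'\in U'$,
\[
|\Pi\Pi'z-\mu^2z|\le|\Pi(\Pi'z-\mu z')|+\mu|\Pi z'-\mu z|\le8\gamma/s .
\]
The vector $\zeta=z-\Pi\Pi'z=\Pi(z-\Pi'z)$ belongs to $U$ and has $B[\zeta]\le5$. Hence
\[
s^2-8\gamma/s\le z\cdot\zeta\le X^\flat(U)[z]^{1/2}B[\zeta]^{1/2}\le\sqrt5\,\gamma/s ,
\]
so that $s^3\le11\gamma$. $\square$

\vspace{3 mm}
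{\bf Theorem 2.} {\it If the blocks $1,\cdots,n$ are $\Lambda$-reversible, then for every $V$ and every $0<\omega<1$
\begin{equation}
\E K_\omega(W)\ge c\,n\,\omega ,
\end{equation}
where $c>0$ depends only on $\Lambda$.}

In this proof the constants depend only on $\Lambda$. Let $0<\theta\le1/2$, and suppose that
\begin{equation}
\E K_\omega(W)\le\theta^5n\omega .
\label{few}
\end{equation}
We will reach a contradiction if $\theta$ is small. Set
\[
\eta_1=\theta\omega,\qquad \eta_2=\theta^2\omega,\qquad q=\theta^3\omega .
\]

{\it The two modified systems.} Choose $q'$ uniformly in $[0,q]$. Form a set $\Omega\subset\{1,\cdots,n\}$ by including each index independently with probability $q'$, independently of $W$ and of the paths. Let $W^\flat$ and $W^\sharp$ be obtained from $W$ by replacing each $W_b$, $b\in\Omega$, with $\{0\}$ and with $\HH_b$ respectively. Then $W^\flat\subset W\subset W^\sharp$, the dimensions differ by at most $\Lambda|\Omega|$, and $\E|\Omega|\le qn$.

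Choose also an independent uniform index $a\in\{1,\cdots,n\}$. Let $W^\flat(t)$ and $W^\sharp(t)$ be obtained from $W^\flat$ and $W^\sharp$ by putting $W_a(t)$ in block $a$, whether or not $a\in\Omega$. Given $a$ and $q'$, the event $a\notin\Omega$ has probability at least $1/2$ and is independent of the remaining variables. So (R2) gives, for any functions $F_b\ge0$,
\begin{equation}
\E\int_0^1F_a\big(W^\flat(t),W^\sharp(t)\big)\,dt\le\frac{2\Lambda}{n}\,\E\sum_{b\notin\Omega}F_b(W^\flat,W^\sharp),
\label{transfer}
\end{equation}
where $b$ ranges over $1,\cdots,n$.

For $i=1,2$ let $A_i^\sharp\le A_i^\flat$ be the local forms on $\HH_a$ of the two systems at $\eta=\eta_i$. They do not depend on the path. We write $X_i^\flat(t)=X_{A_i^\flat}(W_a(t))$, and similarly for $X_i^\sharp$, $Y_i^\flat$ and $Y_i^\sharp$.

{\it First step: the two systems are close.} Put
\[
f(t)=\tr\big(X_2^\sharp(t)-X_2^\flat(t)\big)+\tr\big(Y_2^\flat(t)-Y_2^\sharp(t)\big).
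\]
With $S=S_{\eta_2}$, the matrices $X_S(W^\sharp)-X_S(W^\flat)$ and $Y_S(W^\flat)-Y_S(W^\sharp)$ are positive semidefinite. Their rank is at most $\Lambda|\Omega|$, and by Eq.~(\ref{XYH}) their norm is at most $2/\eta_2$. Observation 1 and Eq.~(\ref{transfer}) give
\begin{equation}
\E\int_0^1f\le Cq/\eta_2=C\theta .
\label{step1}
\end{equation}

{\it Second step: $X^\flat$ and $Y^\sharp$ are almost proportional to $\eta$.} Define
\[
\phi(\lambda)=\log\frac{\eta_1^2+\lambda^2}{\eta_2^2+\lambda^2},\qquad
\Phi(U)=\tr_U\phi(H(U))=\log\frac{\det(\eta_1S_{\eta_1}|_U)}{\det(\eta_2S_{\eta_2}|_U)} .
\]
The function $\phi$ is positive and decreasing in $|\lambda|$. It satisfies $\phi(0)=2\log(1/\theta)$, $\phi(\omega)\le\theta^2$ and $|\phi'|\le1/\eta_2$.

We need a consequence of Cauchy interlacing for the compressions of $P_V$. Let $\chi\ge0$ be even and nonincreasing in $|\lambda|$, and let $U'\subset U$ have codimension $j$. Then
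\begin{equation}
0\le\tr_U\chi(H(U))-\tr_{U'}\chi(H(U'))\le\sum_{k=1}^j\chi(\lambda_k),
\label{interlace}
\end{equation}
where $\lambda_1^2\le\lambda_2^2\le\cdots$ are the eigenvalues of $H(U)^2$ on $U$.

For a block subspace $U$ let $\delta_b(U)\ge0$ be the decrease of $\Phi$ when block $b$ is replaced by $\{0\}$. Put $\delta(t)=\delta_a(W^\flat(t))$. Let $\E_{q'}$ denote the expectation at fixed $q'$. Differentiating the product law of $\Omega$ (Russo's formula) gives
\[
\E_{q'}\sum_{b\notin\Omega}\delta_b(W^\flat)=-(1-q')\frac{d}{dq'}\E_{q'}\Phi(W^\flat)\le-\frac{d}{dq'}\E_{q'}\Phi(W^\flat).
\]
Average over $q'$ and use Eqs.~(\ref{interlace}, \ref{few}):
\[
\E\sum_{b\notin\Omega}\delta_b(W^\flat)\le\frac1q\,\E_q\big(\Phi(W)-\Phi(W^\flat)\big)
\le\frac{\phi(0)\,\E K_\omega(W)+\phi(\omega)\Lambda qn}{q}\le C\theta n .
\]
By Eq.~(\ref{transfer}), $\E\int_0^1\delta(t)\,dt\le C\theta$.

Next we bound the oscillation of $\delta(t)$. Write $\phi=\min(\phi,\phi(\omega))+\psi$. By Eq.~(\ref{interlace}), the contribution of the first term to $\delta(t)$ lies in $[0,\Lambda\theta^2]$. The function $\psi$ vanishes outside $[-\omega,\omega]$. By Eq.~(\ref{index}), its contribution is $\frac12\tr\psi(H(W^\flat(t)))$ plus a quantity independent of $t$.

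The symmetric matrix $H(W^\flat(t))$ is analytic in $t$, so it has analytic eigenvalues and orthonormal eigenvectors $e_k(t)$ \cite{kato}. By (R1), the $k$-th eigenvalue has speed at most $\Lambda|P_{\HH_a}e_k(t)|^2$. For a block subspace $U$, let $K_{\omega,b}(U)$ be the trace over $\HH_b$ of the spectral projector of $H(U)$ on $[-\omega,\omega]$. We obtain
\[
\max_t\delta(t)-\min_t\delta(t)\le\Lambda\theta^2+\frac{\Lambda}{\eta_2}\int_0^1K_{\omega,a}(W^\flat(t))\,dt .
\]
Moreover $\sum_bK_{\omega,b}(W^\flat)\le K_\omega(W^\flat)\le K_\omega(W)+\Lambda|\Omega|$, because $H(W)-H(W^\flat)$ has rank at most $\Lambda|\Omega|$. Using Eq.~(\ref{transfer}) once more,
\begin{equation}
\E\max_t\delta(t)\le C\theta+C\,\frac{\theta^5\omega+q}{\eta_2}\le C\theta .
\label{step2}
\end{equation}

By Observation 1, $e^{\delta(t)}$ is the ratio of the determinants of $\eta_1A_1^\flat$ and $\eta_2A_2^\flat$ on $W_a(t)$. One has $\eta_1A_1^\flat\ge\eta_2A_2^\flat$, since $\eta S_\eta$ increases with $\eta$. So $\delta(t)\le\log2$ implies $\eta_1A_1^\flat\le2\eta_2A_2^\flat$ on $W_a(t)$, that is
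\begin{equation}
X_2^\flat(t)\le2\theta X_1^\flat(t).
\label{Xlin}
\end{equation}

Duality exchanges loosening and stiffening. It preserves $K_\omega$, property (R2), and the analyticity and speed of the path. Therefore the dual quantity $\delta^*(t)$, computed from $V^\perp$ and $W^\sharp(t)^\perp$, also satisfies Eq.~(\ref{step2}). By Eq.~(\ref{XYH}) and $\eta_2<\eta_1$, the condition $\delta^*(t)\le\log2$ implies
\begin{equation}
Y_2^\sharp(t)\le2\theta Y_1^\sharp(t).
\label{Ylin}
\end{equation}

{\it Third step: the contradiction.} By Markov's inequality, with probability at least $1-C\sqrt\theta$, Eqs.~(\ref{Xlin}, \ref{Ylin}) hold for all $t$ and $\int f\le\sqrt\theta$. By (R3), with probability at least $1/\Lambda$ one has $\langle\xi(0),\xi(1)\rangle\le0$ in the scalar product $A_2^\sharp$. For small $\theta$ we can fix an outcome with all these properties.

Take $t,t'$ from Lemma 1. Up to sign, the cosine of the angle between two Pl\"ucker vectors is the product of the cosines of the principal angles. Hence the largest principal angle between $W_a(t)$ and $W_a(t')$, in the scalar product $A_2^\sharp$, has sine $s\ge c$.

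We now check Eq.~(\ref{twohyp}) for $A_2^\sharp\le A_2^\flat$. Since $Y_1^\sharp(t')\le A_1^\sharp\le A_1^\flat$,
\[
\tr\big(X_2^\flat(t)Y_2^\sharp(t')\big)\le4\theta^2\tr\big(X_1^\flat(t)A_1^\flat\big)=4\theta^2\dim W_a(t)\le4\Lambda\theta^2 .
\]
The matrix $\Delta X(t)$ is supported on $W_a(t)$, and $\Delta Y(t')$ on the orthogonal complement of $W_a(t')$ for the original scalar product. By (R1),
\[
\tr\big(\Delta X(t)\Delta Y(t')\big)\le\big\|P_{W_a(t)}(1-P_{W_a(t')})\big\|^2f(t)f(t')\le\Lambda^2|t-t'|^2f(t)f(t')\le C\theta .
\]
The same estimates hold with $t$ and $t'$ exchanged. Lemma 2 gives $s^3\le C\sqrt\theta$, which contradicts $s\ge c$ for a small $\theta=\theta(\Lambda)$. So Eq.~(\ref{few}) is false for this $\theta$. $\square$

\section{Laplacian random block matrix on an arbitrary graph}

{\bf Theorem 3.} {\it Let $d\ge2$ and consider any connected graph. Suppose that the conditional law of each versor, given the others, is at least $\beta>0$ times the uniform law on the sphere. Then, with $c>0$ depending only on $d$ and $\beta$,}
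\begin{equation}
\E\NN(\omega)\ge N\Big(c\,\omega-\frac{\delta Z}4\Big),\qquad 0<\omega<1 .
\label{mainN}
\end{equation}

Use the spaces in Eq.~(\ref{bondspaces}), with one block for each edge. Let $(v,w)$ be a uniformly distributed orthonormal pair, and take the path of lines spanned by
\[
\xi(t)=(1-2t)v+t(1-t)w .
\]
Property (R1) is clear. Each of these lines is uniformly distributed, which gives (R2). Property (R3) holds because $\xi(1)=-\xi(0)$. By Theorem 2, $\E K_\omega(W)\ge cM\omega$. Now use $M\ge N/2$ and Eq.~(\ref{NK}). $\square$

In particular $\E\NN(\omega)\ge cN\omega$ on every connected bipartite biregular graph whose degrees satisfy the isostatic condition $(Z_1-d)(Z_2-d)=d^2$ of \cite{pernici}.

The power of $\omega$ in Theorem 3 cannot be improved. Take a complete graph on $d$ nodes, join each of $N-d$ further nodes to all of them, and use independent uniform versors. Then $\delta Z=O(1/N)$. Once the first $d$ nodes are pinned, Eq.~(\ref{soft}) splits into $d\times d$ problems. In each of them a soft mode requires one versor to lie within $C\omega$ of the span of the other $d-1$, an event of probability at most $C\omega$. Hence $\E\NN(\omega)\le d^2+CN\omega$.

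\section{Elastic networks with random positions}
Let the nodes of a fixed connected graph have random positions $r_i\in\R^d$, and let $v_e=(r_i-r_j)/|r_i-r_j|$. We make the following assumption.

(P) The positions have a joint density. There are reference points $r_i^0$, with $|r_i^0-r_j^0|\le1$ on every edge, such that the conditional density of $r_i$, given the other positions, is at least $\beta>0$ on the ball of radius $3$ around $r_i^0$.

Independent Gaussian perturbations of the reference points, with any fixed positive variance, satisfy (P). A versor can no longer be turned without changing others, so we use larger blocks.

\subsection{Cells}
A {\it cell} $\CC$ is a set of nodes of one of the following types:

(a) a single node of degree at most $d+2$;

(b) for $d=3$, two nodes of degree $6$ with the same neighbors;

(c) for $d=3$, a node of degree $6$ together with its neighbors, when these have degree $6$, are pairwise non-adjacent and have pairwise different sets of neighbors.

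The edges of the cell are those with an end in $\CC$. Let $M_\CC$ be their number, and let $\partial\CC$ be the set of their ends outside $\CC$. These edges form a connected graph, which lies within graph distance $2$ of some node $o\in\CC$.

Take $r_o^0$ as the origin and let $B$ be the open unit ball. Denote by $x$ the positions in $\CC$ and by $y$ those in $\partial\CC$. By successive conditioning, (P) implies that any $k$ of these positions have conditional density at least $\beta^k$ on $B^k$, given all other positions.

Consider the matrix whose rows are the linear forms $(r_i-r_j)\cdot(u_i-u_j)$, one for each edge of the cell. Let $\xi(x,y)$ be the vector of its $M_\CC\times M_\CC$ minors which contain all the $d|\CC|$ columns of $\CC$. If $M_\CC<d|\CC|$ we put $\xi=0$.

One has $\xi\ne0$ exactly when the rows are independent and the columns of $\CC$ are independent. In that case the combinations of the rows which do not involve the displacements in $\CC$ form a subspace
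\[
W_\CC(x,y)\subset\HH_\CC=\Big\{(F_j)_{j\in\partial\CC}:\ F_j\in\R^d,\ \sum_jF_j=0\Big\}
\]
of dimension $M_\CC-d|\CC|$. Its elements are the boundary forces which the cell can sustain. Row reduction shows that $\xi$ is a Pl\"ucker vector of $W_\CC$.

The vector $\xi$ vanishes when an edge of the cell has length zero. If $i\in\CC$ has degree $k_i$, then $\xi$ has degree at most $k_i-d+1$ in $r_i$, as for the pure condition of \cite{ww}. To see this, expand along the $d$ columns of $i$. Each term is a determinant of $d$ vectors $r_i-r_j$, which is affine in $r_i$, times a minor in which $r_i$ occurs in $k_i-d$ rows. For type (b), $\xi$ is the exterior product of the two $3$-vectors associated with the single nodes, so it is antisymmetric in their positions.

Let $\PP_y$ be the space of real polynomials in $x$ with these vanishing and degree properties, and with the antisymmetry in the case of type (b). It contains every linear function of $\xi(\cdot,y)$. The next lemma is proved in Appendix B.

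{\bf Lemma 3.} {\it Let $\CC$ be of type (a) with degree $d+1$ or $d+2$, or of type (b) or (c). For almost every $y\in B^{\partial\CC}$, each nonzero polynomial in $\PP_y$ is negative somewhere in $B^\CC$.}

\subsection{The lower bound}

{\bf Theorem 4.} {\it Let $d\ge2$. Consider a connected graph with degrees at most $Z_{\max}$ and positions satisfying (P). Suppose that one of the following holds:

(i) $d=2$;

(ii) $d=3$ and the graph has no triangles;

(iii) at least $\epsilon_0N$ nodes have degree at most $d+2$, where $\epsilon_0>0$.

Then Eq.~(\ref{mainN}) holds, with $c>0$ depending only on $d$, $\beta$, $Z_{\max}$ and, in case (iii), $\epsilon_0$.}

Put $\epsilon=1/(16(Z_{\max}+1))$. If $\delta Z>\epsilon$ the claim is trivial for $c\le\epsilon/4$, so assume $\delta Z\le\epsilon$.

In case (i), at least $N/10$ nodes then have degree at most $4$. In case (ii), suppose that fewer than $\epsilon N$ nodes have degree at most $5$. Then at most $7\epsilon N$ nodes have degree at least $7$. So at least $N/2$ nodes have degree $6$ and only neighbors of degree $6$. Each of these either is the center of a cell of type (c), or has two neighbors which form a cell of type (b).

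Since the degrees are bounded, in all cases we can select $cN$ cells with pairwise disjoint sets $\CC\cup\partial\CC$. There are finitely many isomorphism classes of cells, so we can take the selected cells to be isomorphic. Let $\Sigma$ be the zero set of $\xi$ in $B^\CC\times B^{\partial\CC}$. It is semialgebraic, and we distinguish two cases.

{\it First case: $\Sigma$ has codimension at most $1$.} This includes the nodes of degree at most $d$. Configurations with an edge of length zero have codimension $d\ge2$. So $\Sigma$ contains a compact piece of smooth hypersurface on which all edges have positive length.

By (P), with probability at least $c\,\omega$ the versors of a given cell are within $\omega$ of those of a point of this piece. For every cell where this happens, replace the versors by the latter ones. In the spaces of Eq.~(\ref{bondspaces}) this changes $H(W)$ by at most $\omega$ in norm.

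After the change, each such cell carries a self-stress or a zero mode supported in $\CC$. This gives a vector in the kernel of $H$, supported on the edges of the cell. Hence $K_\omega(W)$ is at least the number of these cells, and Eq.~(\ref{mainN}) follows from Eq.~(\ref{NK}).

{\it Second case: $\Sigma$ has codimension at least $2$.} Choose $y^*$ for which the conclusion of Lemma 3 holds and for which the zero set of $\xi(\cdot,y^*)$ in $B^\CC$ has codimension at least $2$.

The volume of $\{x\in B^\CC:F(x)<0\}$ is lower semicontinuous in $F$, and the set of pairs $(y,F)$ with $F\in\PP_y$ is closed. Normalizing $F$ and using compactness, we find $\kappa>0$ and a neighborhood $\mathcal K\subset B^{\partial\CC}$ of $y^*$ with the following property: for $y\in\mathcal K$, every nonzero $F\in\PP_y$ is negative on at least a fraction $\kappa$ of $B^\CC$.

Let $x,x'$ be independent and uniform in $B^\CC$, and put $x(t)=(1-t)x+tx'$. Almost surely this segment avoids the zeros of $\xi(\cdot,y^*)$. So for a small $\varepsilon>0$ the event $\min_t|\xi(x(t),y^*)|\ge2\varepsilon$ has probability at least $1-\kappa/2$. We condition on this event. We also shrink $\mathcal K$, so that $|\xi(x(t),y)|\ge\varepsilon$ for all $y\in\mathcal K$.

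For $y\in\mathcal K$ the path $W_\CC(x(t),y)$ satisfies (R1), with a uniform constant. The density of $x(t)$ is bounded, so (P) gives (R2). Given a scalar product, for almost every $x$ the polynomial $x'\mapsto\langle\xi(x,y),\xi(x',y)\rangle$ is a nonzero element of $\PP_y$. It is negative with probability at least $\kappa$ before the conditioning, and at least $\kappa/2$ after it. This gives (R3).

Now fix all positions outside the selected cells, and call a cell active if its $y$ lies in $\mathcal K$. By (P), the number $n$ of active cells has expectation at least $cN$. Let $\HH_1,\cdots,\HH_n$ and $W_1,\cdots,W_n$ be the spaces $\HH_\CC$ and $W_\CC$ of the active cells; almost surely $\xi\ne0$ for all of them. Let $\HH_0=\bigoplus\R^d$ and $W_0=\bigoplus\R v_e$, with the sums taken over the remaining edges.

For a displacement $u$ of the nodes outside the active cells, define $Tu\in\HH$ as follows. On a remaining edge it is $\nabla_eu$. On an active cell it is the orthogonal projection of $(u_j)_{j\in\partial\CC}$ on $\HH_\CC$. Let $V$ be the range of $T$. Theorem 2, applied conditionally and then averaged, gives $\E K_\omega(W)\ge cN\omega$.

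It remains to return to the network. Extend $u$ linearly into the active cells by minimizing $L[u]$. By minimality, the elongations $\sigma_e=v_e\cdot\nabla_eu$ on the edges of a cell are orthogonal to the elongations produced by any displacement of $\CC$ alone. Hence the linear form $\sum_e\sigma_e\,v_e\cdot\nabla_e$ is an element $F$ of $W_\CC$, with $|F|\le C|\sigma|$, and
\[
|\sigma|^2=F\cdot Tu\le C|\sigma|\,|P_{W_\CC}Tu| .
\]
Thus $L[u]\le C|P_WTu|^2$. Since the edges of a cell form a connected graph of bounded size, $|Tu|^2\le C|\nabla u|^2$. Consequently
\[
\NN(C\omega)\ge\dim\ker T+\#\{\text{eigenvalues of }H(W)^2\text{ on }V\text{ not exceeding }\omega^2\}.
\]
Finally, $\dim W-\dim V-\dim\ker T=M-dN$, because each active cell removes $d|\CC|$ constraints and $d|\CC|$ variables. Eq.~(\ref{index}) gives $2\NN(C\omega)\ge K_\omega(W)-(M-dN)$, and Eq.~(\ref{mainN}) follows by rescaling $\omega$. $\square$

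\subsection{Prestress}
If the springs are compressed, the Hessian acquires a negative transverse term \cite{wsnw}:
\begin{equation}
L_p[u]=L[u]-\sum_ep_e\big(|\nabla_eu|^2-(v_e\cdot\nabla_eu)^2\big).
\end{equation}
Here $p_e$ is the compressive force in the spring divided by its length. We treat the $p_e$ as parameters and do not impose force balance.

{\bf Corollary 1.} {\it Under the assumptions of Theorem 3 or of Theorem 4, suppose that $p_e\ge p$ for all edges, where $0<p\le1$. The expected number of negative eigenvalues of $L_p$ is at least
\[
N\Big(\frac{c\sqrt p}{2}-\frac{\delta Z}4\Big)-d .
\]
In particular it can be $o(N)$ only if $\delta Z\ge2c\sqrt p-o(1)$.}

Take $\omega=\sqrt p/2$. On a space satisfying Eq.~(\ref{soft}),
\[
L_p[u]\le(1+p)L[u]-p|\nabla u|^2\le-\frac p2|\nabla u|^2 ,
\]
which is negative unless $u$ is a translation. So $L_p$ has at least $\NN(\sqrt p/2)-d$ negative eigenvalues. $\square$

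\subsection{Discussion}
The quantity $\NN(\omega)$ includes the zero modes. In the basic examples these are few. A box of the square or cubic lattice has no self-stress in the regular position, hence none for almost all positions. The same holds for a box of the dice lattice by Laman's theorem \cite{laman}, since a planar bipartite graph has at most $2k-3$ edges on any $k\ge2$ nodes.

In these examples there are $dN-M=o(N)$ zero modes. After a Gaussian perturbation, Theorem 4 therefore gives on average at least $cN\omega-o(N)$ modes with frequency in $(0,\omega]$. The Debye law would give a number of order $N\omega^d$.

If the degrees are bounded and the versors, or the positions, are independent, then changing one of them changes $\NN(\omega)$ by at most $Z_{\max}$. By the bounded differences inequality \cite{mcd}, $\NN(\omega)$ is then within $O(\sqrt{N\log N})$ of its mean with probability tending to one.

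The assumption (P) is used at configurations far from the reference one. For Gaussian perturbations the constant $c$ obtained here tends to zero with the variance. We make no claim for perturbations of small bounded amplitude, or for particles with a hard core.

\section{Conclusion}
We have proved the lower bound of \cite{wnw} on the number of soft modes in fixed dimension, for all $N$ and down to zero frequency. For random versors with conditional densities bounded below it holds on every connected graph. For random positions satisfying (P) it holds on the connected graphs of bounded degree listed in Theorem 4, which include all bipartite ones in two and three dimensions. In both models it implies the stability condition of \cite{wsnw} for a uniform prestress.

Both results rest on Theorem 2, in which the subspace $V$, and hence the large-scale geometry of the network, is arbitrary. In this sense the $\lambda^{-1/2}$ singularity found for $d\to\infty$ in \cite{parisi,pernici} is a lower bound, in integrated form, which does not depend on the mean field approximation.

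The following questions remain open.

(i) Does Theorem 4 hold for all connected graphs of bounded degree when $d\ge3$? It would be enough to extend Lemma 3 to further cells. For $d=3$ the graphs which are left out are almost $6$-regular and contain triangles.

(ii) We have proved no upper bound on lattices. Does $\E\NN(\omega)/(N\omega)$ remain bounded for the perturbed square and cubic lattices, when first $N\to\infty$ and then $\omega\to0$?

(iii) Can the reversibility condition be verified in the presence of excluded volume, for instance in the model with an angular cutoff of \cite{sphrep}?

\section{Appendix A: Polynomial curves}
We prove Lemma 1. Put $\hat\xi=\xi/|\xi|$, so that $|\hat\xi(0)-\hat\xi(1)|\ge\sqrt2$. Call the diameter of $\hat\xi(I)$ the width of an interval $I$. If an interval is covered by finitely many closed intervals, its width is at most the sum of their widths.

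Let $\mathcal Z$ be the set of real parts of the complex roots of the polynomial $|\xi(t)|^2$. It is not empty and has at most $2m$ points. Cut $[0,1]$ at these points and at the midpoints between consecutive ones. One of the resulting intervals $I$ has width at least $1/(4m)$. On $I$ use the variable $\tau=\operatorname{dist}(t,\mathcal Z)$, which is affine in $t$, and write $\xi=\sum_ja_j\tau^j$.

Let $R=32m^2(m+1)$. For $a_j\ne0$, the values $\tau>0$ such that $|a_j|\tau^j\ge R|a_i|\tau^i$ for all $i\ne j$ form an interval. On it $\hat\xi$ is within $2m/R$ of $a_j/|a_j|$. The total width of these intervals is at most $4m(m+1)/R=1/(8m)$.

At any other $\tau>0$, two nonzero terms have norms whose ratio is between $1/R$ and $R$. For each pair of terms this confines $\tau$ to an interval $[\tau_0,R^2\tau_0]$. So the rest of $I$ is covered by a number of intervals $[\tau_1,2\tau_1]$ which is bounded in terms of $m$. We conclude that there is an interval $J\subset I$ with $|J|\le\operatorname{dist}(J,\mathcal Z)$ and width at least $c_0$, where $0<c_0\le1$ depends only on $m$.

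On $J$ the modulus of each linear factor of $|\xi|^2$ varies by at most a factor $2$. Hence $\max_J|\xi|\le2^m\min_J|\xi|$. Markov's inequality for polynomials, $\max_J|\xi'|\le2m^2\max_J|\xi|/|J|$, then gives $|\hat\xi'|\le C/|J|$ on $J$.

Choose two points of $J$ at which the values of $\hat\xi$ are at distance exactly $c_0$. Each of them lies in a subinterval of $J$, of length $c|J|$, on which $\hat\xi$ moves by at most $c_0/4$. In these two subintervals choose $t$ and $t'$ at which $f$ does not exceed its average over the subinterval. Then
\[
\frac{c_0}2\le|\hat\xi(t)-\hat\xi(t')|\le\frac32,\qquad |t-t'|\le|J|,\qquad f(t)+f(t')\le\frac{C}{|J|}\int_0^1f ,
\]
which proves the lemma. $\square$

\section{Appendix B: Sign changes in a cell}
We prove Lemma 3. Let $F\in\PP_y$ be nonnegative on $B^\CC$; we must show that $F=0$. For type (b) this follows at once from the antisymmetry.

For the other types, $F$ vanishes on the affine subspace where a given edge has length zero. This subspace meets the open set $B^\CC$, on which $F\ge0$. So the gradient of $F$ vanishes on an open part of the subspace, hence on all of it.

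\subsection{Single nodes}
Here $F$ has degree at most $3$, and we can assume that $y_1,\cdots,y_{d+1}$ are affinely independent. On the line through $y_1$ and $y_j$ the polynomial $F$ has two double roots, so it vanishes identically.

The Hessian of $F$ at $y_1$ is positive semidefinite, and its quadratic form vanishes on the basis $y_j-y_1$, $j=2,\cdots,d+1$. It is therefore zero. Then $F$ is a homogeneous cubic in $x-y_1$ which is nonnegative near $y_1$, so $F=0$.

\subsection{Stars in three dimensions}
Let $x_0$ be the position of the center and $x_1,\cdots,x_6$ those of its neighbors. Let $J_j\subset\partial\CC$ be the set of the five other neighbors of node $j$. The sets $J_j$ are distinct, but they may overlap.

We work in complex projective space, homogenizing $F$ to degree $4$ in each $x_j\in\mathbb C^4$. Then $F$ vanishes to second order where $x_0\propto x_j$, and where $x_j\propto y_l$ with $l\in J_j$. We show that this forces $F=0$ for $y$ outside a proper algebraic subset, hence for almost every real $y$.

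Suppose that no four of the $y_l$ are coplanar. For each $j$ choose five distinct complex numbers $s_{jl}$, $l\in J_j$. Five points in general position form a projective frame. So there is a twisted cubic $\gamma_j(t)=G_j(1,t,t^2,t^3)^T$ with $\gamma_j(s_{jl})\propto y_l$, where the invertible matrix $G_j$ is unique up to a factor and depends algebraically on $(y,s)$.

The polynomial $F(x_0,\gamma_1(t_1),\cdots,\gamma_6(t_6))$ has degree at most $12$ in each $t_j$ and is divisible by $\prod_{j,l}(t_j-s_{jl})^2$. The quotient $E(x_0,t)$ is a quartic form in $x_0$ and has degree at most $2$ in each $t_j$. It satisfies
\begin{equation}
\nabla_{x_0}E\big(\gamma_j(t_j),t\big)=0\qquad\text{for all }t,\quad j=1,\cdots,6 .
\label{Esing}
\end{equation}
By Euler's identity and the chain rule, Eq.~(\ref{Esing}) implies that $E$ and all its first derivatives vanish where $x_0\propto\gamma_j(t_j)$.

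We claim that, for generic $(y,s)$, the only polynomial of these degrees satisfying Eq.~(\ref{Esing}) is $E=0$. These are linear conditions on $E$, and having full rank is a Zariski open condition on $(y,s)$. It is thus enough to exhibit one example.

Take smooth quadrics $Q_1=0$ and $Q_2=0$ which meet in a smooth irreducible quartic curve $\Gamma$, and choose the $y_l$ generically on $\Gamma$. No four of them are coplanar, and no two lie on a line contained in one of the quadrics. Fix one of the two rulings of each quadric.

The curves on $Q_1$ which meet the lines of the chosen ruling twice, and those of the other ruling once, form a linear system of projective dimension $5$. For $j=1,2,3$ let $\Gamma_j$ be such a curve through the five points $y_l$, $l\in J_j$. It is irreducible, because otherwise it would lie in the union of a line of $Q_1$ and a plane, which contain at most $1+3$ of the points. So $\Gamma_j$ is a twisted cubic.

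The curve $\Gamma_j$ is determined by its five points, since two distinct such curves meet in at most four. It meets $\Gamma$ in a finite set, so by genericity it contains no other $y_l$. As the $J_j$ are distinct, $\Gamma_1,\Gamma_2,\Gamma_3$ are distinct. Define $\Gamma_4,\Gamma_5,\Gamma_6$ in the same way on $Q_2$, and let $\gamma_j$ parametrize $\Gamma_j$, with finite $s_{jl}$.

A generic line $x_0(\tau)$ of the chosen ruling of $Q_1$ meets $\Gamma_1,\Gamma_2,\Gamma_3$ in six distinct points. Fix generic values $\tau^0$ and $t^0$. For $j\le3$ let $t_j(\tau)$ be the M\"obius map such that $\gamma_j(t_j(\tau))\propto x_0(\tau)$ at the two intersections with $\Gamma_j$, and $t_j(\tau^0)=t_j^0$. For $j\ge4$ put $t_j(\tau)=t_j^0$.

After clearing denominators, $E(x_0(\tau),t(\tau))$ is a polynomial in $\tau$ of degree at most $4+3\cdot2=10$. It has six double roots, so it is zero, and in particular $E(x_0(\tau^0),t^0)=0$. Hence $Q_1$ divides $E$. The same holds for $Q_2$, so $E=Q_1(x_0)Q_2(x_0)\,e(t)$ for a polynomial $e$.

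At a generic point of $\Gamma_1$ one has $Q_2\ne0$ and $\nabla Q_1\ne0$. Eq.~(\ref{Esing}) then gives $e=0$, and the claim is proved.

For generic $y$, therefore, $F(x_0,\gamma_1(t_1),\cdots,\gamma_6(t_6))$ vanishes for generic $s$, and by continuity for all admissible $s$. Any six points in general position lie on a twisted cubic. So every generic $(x_1,\cdots,x_6)$ has the form $(\gamma_1(t_1),\cdots,\gamma_6(t_6))$ up to factors, and $F=0$. $\square$

\end{document}
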